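\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage{tikz}
\usepackage[margin=1.25in]{geometry}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{fact}{Fact}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\renewcommand{\d}{\mathrm{d}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\as}{\operatorname{as}}
\newcommand{\eps}{\varepsilon}
\newcommand{\pg}[2]{\langle #1,#2\rangle_g}
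\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\begin{document}

\title{Diamond-shaped Transports for Asymmetric Marginals}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When both marginals are symmetric, the diamond transport solves quadratic-form optimal transport for a large class of product costs. Wang and Zhang conjectured that without symmetry the minimizer still consists of four monotone pieces. For continuously differentiable costs in this class, we prove the conjecture for nearly symmetric marginals with densities bounded above and below. We disprove it in general: already for the Gaussian cost, the copulas of minimizers are dense in the set of all copulas. For the costs $|x-x'|^p|y-y'|^q$ with $p,q\in[1,2]$, we determine exactly how much symmetry the diamond shape requires. It survives for all marginals if and only if $(p,q)$ is $(1,1)$, $(1,2)$ or $(2,1)$. It survives whenever the first marginal is symmetric if and only if $p\in\{1,2\}$. For these $p$ and $q>1$, we solve the problem with one symmetric marginal explicitly, by a coupling that we call the kite transport.

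\smallskip
\noindent\textbf{MSC classification 2020}: 49Q22; 62H05; 62H20
\end{abstract}

\section{Introduction}

Let $\mu$ and $\nu$ be probability measures on $\R$, and let $\Pi(\mu,\nu)$ be the set of their couplings. Classic optimal transport (OT) minimizes a linear functional over this set. In \emph{quadratic-form optimal transport} (QOT), introduced by \citet{WZ25}, the cost is charged to pairs of points, and the problem is
\begin{align*}
\mbox{to minimize}\quad&\cE(\pi):=\iint c(x,y,x',y')\,\d\pi(x,y)\,\d\pi(x',y')\\
\mbox{subject to}\quad&\pi\in\Pi(\mu,\nu).
\end{align*}
The central explicit solution in this theory is the \emph{diamond transport} $\pi_{\rm dia}$, whose copula is the uniform law on $\{|u-1/2|+|v-1/2|=1/2\}$. \citet[Theorem 11]{WZ25} showed that it is the unique minimizer for the cost $|x-x'||y-y'|$ and all marginals with finite means. Their Theorems 12 and 14 give its optimality for the costs
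\begin{equation}\label{eq:cm}
\phi((x-x')^2)\,\phi((y-y')^2),\qquad \phi\mbox{ completely monotone},\quad \phi'(u)+2u\phi''(u)\le0,
\end{equation}
and $|(x-x')(y-y')|^q$ with $1<q\le2$, provided that \emph{both marginals are symmetric}. \citet[Theorems 2--4]{WZ26} enlarged the class of costs, in particular to
\begin{equation}\label{eq:pq}
c_{p,q}(x,y,x',y')=|x-x'|^p|y-y'|^q,
\end{equation}
weakened the moment conditions, and settled uniqueness for $p,q\in(1,2]$. These theorems also assume two symmetric marginals.

\bigskip
\textbf{The role of symmetry.}
In the motivating application of QOT, the marginals are distributions of wealth and benefits, which are rarely symmetric. For asymmetric marginals, the numerical minimizers of \citet{WZ25} differ from $\pi_{\rm dia}$ but resemble it. Appendix D(iv)(a) of that paper conjectures that, for the costs \eqref{eq:cm}, the minimizer is always made of four comonotone and antimonotone pieces. The same appendix asks for the minimizers of power costs without symmetry, and asks when a minimizer lies on the graphs of two maps.

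We call a coupling \emph{diamond-shaped} if no point of its support has further support points in all four open quadrants around it. Such a coupling consists of four monotone pieces, placed like the sides of a diamond. Our results are as follows. The first two hold for the product costs of Section \ref{sec:framework}, which include \eqref{eq:pq} with $p,q\in(1,2]$ and the non-constant continuously differentiable costs \eqref{eq:cm}.

\begin{enumerate}[(i)]
\item One symmetric atomless marginal is enough for every minimizer to lie on two graphs (Theorem \ref{thm:graphs}).
\item If the marginals have densities bounded above and below and are close enough to being symmetric, then every minimizer is diamond-shaped (Theorem \ref{thm:near}). This proves the conjecture for such marginals.
\item For $c_{1,q}$ and $c_{2,q}$ with $q\in(1,2]$, the symmetry of $\nu$ can be dropped altogether, and an explicit \emph{kite transport} replaces the diamond (Theorem \ref{thm:kite}). For $c_{1,2}$, every minimizer is diamond-shaped with no symmetry at all (Theorem \ref{thm:12}).
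\item The conjecture is false in general. For the Gaussian cost, and for $c_{p,q}$ with $p\in(1,2]$ and $q\in(1,2)$, every copula is a limit of copulas of minimizers with smooth marginals (Theorem \ref{thm:dense}). No finite number of monotone pieces suffices.
\end{enumerate}
For power costs we obtain a complete classification (Theorem \ref{thm:class}), shown in Table \ref{tab}.

\begin{table}[t]
\centering\renewcommand{\arraystretch}{1.4}\small
\begin{tabular}{c|c|c}
Exponents & $\mu$ symmetric, $\nu$ general & $\mu,\nu$ general\\\hline
$(1,1)$ & yes \citep{WZ25} & yes \citep{WZ25}\\\hline
$(1,2)$ or $(2,1)$ & yes (Theorem \ref{thm:12}) & yes (Theorem \ref{thm:12})\\\hline
$(2,2)$ & yes (Theorem \ref{thm:kite}) & no (Proposition \ref{prop:edge})\\\hline
$p\in\{1,2\}$, $q\in(1,2)$ & yes (Theorem \ref{thm:kite}) & no (Theorem \ref{thm:class})\\\hline
$p\in(1,2)$, $q\in[1,2]$ & no (Theorem \ref{thm:class}) & no (Theorem \ref{thm:class})\\\hline
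\end{tabular}
\caption{Does QOT with cost $|x-x'|^p|y-y'|^q$ always have a diamond-shaped minimizer? Wherever the answer is no, the number of monotone pieces is unbounded.}
\label{tab}
\end{table}

Section \ref{sec:framework} fixes the setting, and Section \ref{sec:general} proves properties shared by all minimizers. Section \ref{sec:kite} contains the explicit solutions. Section \ref{sec:near} treats nearly symmetric marginals, and Section \ref{sec:fail} gives the counterexamples and the classification. Section \ref{sec:concl} lists open questions. Two proofs are deferred to the appendices.

\section{Framework}\label{sec:framework}

Fix $L\in(0,\infty]$ and let $I=[-L,L]\cap\R$. A function $f:\R\to\R$ is of \emph{negative type} if it is continuous and even, $f(0)=0$, and $\sum_{i,j}a_ia_jf(x_i-x_j)\le0$ whenever $\sum_ia_i=0$. By Schoenberg's theorem \citep[Chapter 3]{BCR84}, in this case $f(x-x')=\|\Phi(x)-\Phi(x')\|^2$ for a continuous map $\Phi$ from $\R$ to a Hilbert space. In particular, $f\ge0$ and $\sqrt f$ is subadditive. The functions $|t|^p$ with $p\in[1,2]$ are of negative type.

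\begin{definition}
A \emph{profile} is a function of negative type that is strictly convex on $I-I$ and is differentiable on $\R$ with a locally absolutely continuous derivative.
\end{definition}

Throughout, the cost function is
\[
c(x,y,x',y')=f(x-x')\,g(y-y'),
\]
where $f,g$ are of negative type. The marginals $\mu,\nu$ are supported in $I$ and satisfy $\int f\,\d\mu+\int g\,\d\nu<\infty$.

\begin{example}\label{ex:profiles}
For $p\in(1,2]$, the function $|t|^p$ is a profile with $L=\infty$. Next, let $\phi$ be non-constant and as in \eqref{eq:cm}, with the inequality holding on $(0,4L^2)$. Then $f(t)=\phi(0)-\phi(t^2)$ is of negative type, and it is convex on $I-I$. It is also analytic, bounded and non-constant on $(0,\infty)$, so the convexity is strict. Hence $f$ is a profile as soon as it is differentiable at $0$. The cost $f(x-x')f(y-y')$ has the same minimizers as \eqref{eq:cm}, since the integral of their difference depends only on the marginals. For suitable $L$, this covers all three families in Example 14 of \citet{WZ25}:
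\begin{equation}\label{eq:three}
1-e^{-\alpha t^2},\qquad \beta^{-\gamma}-(\beta+t^2)^{-\gamma},\qquad 1-e^{-\alpha|t|^q}\quad(1<q<2).
\end{equation}
For instance, the Gaussian cost $e^{-((x-x')^2+(y-y')^2)/2}$ is covered with $L=1/2$.
\end{example}

A set $\Gamma\subseteq\R^2$ is \emph{comonotone} if $(x-x')(y-y')\ge0$ for all $(x,y),(x',y')\in\Gamma$, \emph{antimonotone} if the reverse inequality holds, and \emph{monotone} if it is one of the two.

\begin{definition}\label{def:shape}
A point $z\in\Gamma$ is \emph{internal} if $\Gamma$ meets each of the four open quadrants with vertex $z$. A coupling is \emph{diamond-shaped} if its support has no internal point.
\end{definition}

The points of $\Gamma$ with an empty north-east quadrant form an antimonotone set, and the other three directions are similar. So a diamond-shaped coupling is carried by two comonotone and two antimonotone sets. Having an internal point is an open condition on five points, so it suffices to check Definition \ref{def:shape} on any set of full measure. The notion is borrowed from square permutations; see \citet{BS20}. We avoid the name ``diamond-type'', which \citet{WZ26} use for the couplings $\pi\ll\pi_{\rm dia}$.

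We use the following consequences of Propositions 2 and 3 of \citet{WZ25}.

\begin{fact}\label{fact:stab}
A minimizer exists. If $\mu_n\to\mu$ and $\nu_n\to\nu$ weakly within a fixed compact interval, then every weak limit point of minimizers for $(\mu_n,\nu_n)$ is a minimizer for $(\mu,\nu)$.
\end{fact}

We write $F_\mu$ and $Q_\mu$ for the cdf and the left quantile function of $\mu$, and $\cP_p(\R)$ for the laws with a finite $p$-th moment. A law is \emph{symmetric} if it is invariant under some reflection. As the cost is translation-invariant, we always take the center to be $0$. The total mass of a finite measure $\lambda$ is $|\lambda|$, and
\[
\pg{\lambda}{\lambda'}=\iint g(y-y')\,\d\lambda(y)\,\d\lambda'(y').
\]
For $w:\R^2\to\R$ and points $z=(x,y)$, $z'=(x',y')$, let
\[
\Delta w(z,z')=w(x,y)+w(x',y')-w(x,y')-w(x',y).
\]
The function $w$ is strictly supermodular if $\Delta w(z,z')>0$ whenever $x<x'$ and $y<y'$.

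\section{General properties}\label{sec:general}

As in \citet{WZ25,WZ26}, we compare QOT with the classic OT problem whose cost is
\[
c_\pi(x,y)=\int f(x-x')g(y-y')\,\d\pi(x',y').
\]
The next lemma is essentially known. The convexity behind it is used in the Gromov--Wasserstein literature \citep{DLV24}, and the expansion is the one underlying distance covariance \citep{L13}. We give the proof because some couplings may have infinite cost.

\begin{lemma}\label{lem:lin}
The minimal cost is finite, and the following hold.
\begin{enumerate}[(i)]
\item A coupling $\pi$ with $\cE(\pi)<\infty$ is a minimizer if and only if it solves classic OT with cost $c_\pi$. In that case $\supp\pi$ is $c_\pi$-cyclically monotone, and in particular
\begin{equation}\label{eq:mono}
\Delta c_\pi(z,z')\le0,\qquad z,z'\in\supp\pi.
\end{equation}
\item If $\pi,\pi'$ are minimizers, then so is $(\pi+\pi')/2$, and $\Delta c_\pi=\Delta c_{\pi'}$.
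\end{enumerate}
\end{lemma}

\begin{proof}
Write $f(x-x')=\|\Phi(x)-\Phi(x')\|^2$ and $g(y-y')=\|\Psi(y)-\Psi(y')\|^2$. The maps $\Phi,\Psi$ are square-integrable under $\mu,\nu$, and we translate them to have mean zero. Let $u(x)=\|\Phi(x)\|^2$, $v(y)=\|\Psi(y)\|^2$ and $M_\pi=\int\Phi\otimes\Psi\,\d\pi$. If $\int uv\,\d\pi=\infty$, then $c_\pi\equiv\infty$, because $u(x')\le2f(x-x')+2u(x)$ and similarly for $v$. Otherwise, expanding the squares gives
\begin{align}
c_\pi(x,y)&=u(x)v(y)+4\langle M_\pi,\Phi(x)\otimes\Psi(y)\rangle+a_\pi(x)+b_\pi(y),\label{eq:cpi}\\
\cE(\pi)&=2\int uv\,\d\pi+4\|M_\pi\|^2+2\int u\,\d\mu\int v\,\d\nu,\label{eq:E}
\end{align}
with continuous $a_\pi\in L^1(\mu)$ and $b_\pi\in L^1(\nu)$. Thus $\cE(\mu\otimes\nu)<\infty$. If $\cE(\pi)<\infty$, then for every $\pi'\in\Pi(\mu,\nu)$,
\[
\cE(\pi')-\cE(\pi)=2\Big(\int c_\pi\,\d\pi'-\int c_\pi\,\d\pi\Big)+4\|M_{\pi'}-M_\pi\|^2,
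\]
where both sides may be $+\infty$. This gives the ``if'' part of (i). Applying it to $(1-t)\pi+t\pi'$ and letting $t\downarrow0$ gives the converse. Cyclical monotonicity follows from \citet[Theorem 5.10]{V09}, as $c_\pi$ is continuous and nonnegative. For two minimizers, the last display forces $M_\pi=M_{\pi'}$, and (ii) follows from \eqref{eq:cpi} and \eqref{eq:E}.
\end{proof}

When $f$ and $g$ are profiles, we work with the mixed derivative of $c_\pi$,
\[
H_\pi(x,y)=\int f'(x-x')g'(y-y')\,\d\pi(x',y').
\]

\begin{lemma}\label{lem:H}
Let $f,g$ be profiles and $\cE(\pi)<\infty$. Then $H_\pi$ is continuous on $\R^2$ and strictly supermodular on $I^2$, and
\begin{equation}\label{eq:intH}
\Delta c_\pi(z,z')=\int_x^{x'}\!\!\int_y^{y'}H_\pi(s,t)\,\d t\,\d s.
\end{equation}
All minimizers have the same function $H_\pi$. It is odd in $x$ if $\mu$ is symmetric, and odd in $y$ if $\nu$ is symmetric.
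\end{lemma}

\begin{proof}
If $L=\infty$, then $0\le f'(t)\le f(t+1)-f(t)\le f(1)+2\sqrt{f(1)f(t)}$ for $t\ge0$. Hence $\sup_{|x|\le R}|f'(x-\cdot)|\in L^2(\mu)$ for every $R$, and this is obvious if $L<\infty$. The same holds for $g$. Continuity and \eqref{eq:intH} follow from dominated convergence and Fubini's theorem. For $x_1<x_2$ and $y_1<y_2$ in $I$, the mixed difference of $H_\pi$ is
\[
\int\big(f'(x_2-x')-f'(x_1-x')\big)\big(g'(y_2-y')-g'(y_1-y')\big)\,\d\pi(x',y')>0.
\]
By Lemma \ref{lem:lin}(ii) and \eqref{eq:intH}, $H_\pi$ does not depend on the minimizer. If $\mu$ is symmetric, the image $\bar\pi$ of a minimizer $\pi$ under $(x,y)\mapsto(-x,y)$ is a minimizer, so $H_\pi(x,y)=H_{\bar\pi}(x,y)=-H_\pi(-x,y)$. The case of $\nu$ is the same.
\end{proof}

\begin{theorem}\label{thm:graphs}
Let $f,g$ be profiles and let $\pi$ be a minimizer.
\begin{enumerate}[(i)]
\item For all marginals, $\supp\pi$ has Lebesgue measure zero.
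\item If $\mu$ is symmetric, then all but countably many vertical lines meet $\supp\pi$ in at most two points. If $\mu$ is also atomless, $\pi$ is therefore carried by the graphs of two maps.
\end{enumerate}
\end{theorem}

\begin{proof}
Write $H=H_\pi$ and $\Gamma=\supp\pi$.

(i) Otherwise, by Lebesgue's density theorem, $\Gamma$ contains a point $(x,y)$ together with the four points $(x\pm h,y\pm h)$, for some $h>0$. Summing \eqref{eq:mono} over the four pairs formed by the center and a corner gives
\[
\int_0^h\!\!\int_0^h\Delta H\big((x-s,y-t),(x+s,y+t)\big)\,\d t\,\d s\le0,
\]
which contradicts strict supermodularity.

(ii) Let $G$ be the set of triples $(x,y,y')$ with $y<y'$ and $(x,y),(x,y')\in\Gamma$, and let $D(x,y,y')=\int_y^{y'}H(x,t)\,\d t$. Consider an open box in $\R^3$ on which $D>0$. If it contained $(x_1,y_1,y_1')$ and $(x_2,y_2,y_2')$ from $G$ with $x_1<x_2$, then
\[
\Delta c_\pi\big((x_1,y_1),(x_2,y_2')\big)=\int_{x_1}^{x_2}D(s,y_1,y_2')\,\d s>0,
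\]
contrary to \eqref{eq:mono}. So all triples of $G$ in the box have the same first coordinate. This also holds on a box where $D<0$, by using $(x_1,y_1')$ and $(x_2,y_2)$. Countably many such boxes cover $\{D\ne0\}$. Hence, for $x$ outside a countable set, $H(x,\cdot)$ has a zero strictly between any two points of $\{y:(x,y)\in\Gamma\}$. By Lemma \ref{lem:H}, $H(0,\cdot)=0$, so $H(x,\cdot)$ is strictly monotone on $I$ for $x\in I\setminus\{0\}$ and has at most one zero there.
\end{proof}

The countability argument in (ii) is in the spirit of \citet{BJ16}. Optimal couplings on two graphs also appear in \citet{DLV24} for the Gromov--Wasserstein problem, which corresponds to maximizing the cost $c_{2,2}$.

\section{The kite transport}\label{sec:kite}

\subsection{Peelings}

As $x$ moves away from the median of $\mu$, the diamond transport uses up $\nu$ from the outside in, at equal speeds from the two tails. We now allow the speeds to differ.

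\begin{definition}
A \emph{peeling} of a finite measure $\lambda$ on $\R$ is a nondecreasing family $(\tau_t)_{t\in[0,|\lambda|]}$ of measures with $\tau_t\le\lambda$ and $|\tau_t|=t$, such that each $\lambda-\tau_t$ is carried by a closed interval $J_t$ whose interior is $\tau_t$-null.
\end{definition}

For a peeling, $(t,y)\mapsto\tau_t((-\infty,y])$ is the distribution function of a measure on $[0,|\lambda|]\times\R$. This justifies the next definition.

\begin{definition}\label{def:kite}
Let $\nu=\nu^-+\nu^+$ with $|\nu^\pm|=1/2$, and let $(\tau^\pm_t)$ be peelings of $\nu^\pm$. Let $U$ be uniform on $[0,1]$, and let $Y$ satisfy, for $t\in[0,1/2]$,
\[
\p(\tfrac12-t\le U<\tfrac12,\ Y\in\cdot)=\tau_t^-,\qquad \p(\tfrac12<U\le\tfrac12+t,\ Y\in\cdot)=\tau_t^+.
\]
The law of $(Q_\mu(U),Y)$ is a \emph{peeling transport}. If $\tau_t^-=\tau_t^+=\tau_{2t}/2$ for a peeling $(\tau_t)$ of $\nu$, it is the \emph{kite transport} generated by $(\tau_t)$.
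\end{definition}

The diamond transport is the kite transport in which $\tau_t$ takes mass $t/2$ from each tail of $\nu$.

\begin{lemma}\label{lem:shape}
Every peeling transport is diamond-shaped.
\end{lemma}

\begin{proof}
Discard a null set of values of $(U,Y)$, so that $U\notin\{0,1/2,1\}$ and the following holds for all rational $t\in(0,1/2)$, together with its analogue for $U>1/2$: if $U<1/2-t$ then $Y\in J_t^-$, and if $1/2-t\le U<1/2$ then $Y$ is not in the interior of $J_t^-$. Suppose that a remaining value $(u,y)$, say with $u<1/2$, gives an internal point. Then there are remaining values $(u_1,y_1)$ and $(u_2,y_2)$ with $u_1,u_2<u$ and $y_1<y<y_2$. For rational $t$ with $\max\{u_1,u_2\}<1/2-t<u$, the point $y$ is in the interior of $J_t^-$, a contradiction.
\end{proof}

The key fact is that the most spread-out parts of a measure, of different masses, are nested. It is proved in Appendix \ref{app:peel}.

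\begin{lemma}\label{lem:peel}
Let $g$ be a profile, $\lambda$ a finite measure on $I$ with $\int g\,\d\lambda<\infty$, and $V$ an affine function. For each $t\in[0,|\lambda|]$, exactly one measure $\tau_t$ maximizes $\pg\tau\tau+\int V\,\d\tau$ subject to $0\le\tau\le\lambda$ and $|\tau|=t$. The family $(\tau_t)$ is a peeling of $\lambda$.
\end{lemma}

When $f(t)=|t|$, we slice the cost by levels, as in the proof of Theorem 11 of \citet{WZ25}. With $\rho_s=\pi((-\infty,s]\times\cdot)$, Tonelli's theorem gives
\begin{equation}\label{eq:slice}
\cE(\pi)=2\int_\R\pg{\rho_s}{\nu-\rho_s}\,\d s.
\end{equation}
If $g(t)=|t|^q$ with $1<q<2$, then $\pg\xi\xi<0$ for every nonzero signed measure $\xi$ with $\xi(\R)=0$ and a finite $q$-th moment \citep{SR13}. The integrand in \eqref{eq:slice} is then strictly convex in $\rho_s$, whose mass $F_\mu(s)$ is fixed. This proves the following.

\begin{fact}\label{fact:unique}
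For $c_{1,q}$ with $q\in(1,2)$, the minimizer is unique for all $\mu\in\cP_1(\R)$ and $\nu\in\cP_q(\R)$.
\end{fact}

\subsection{One symmetric marginal}

\begin{theorem}\label{thm:kite}
Let $g$ be a profile, $\mu$ symmetric and $\nu$ arbitrary. Consider the cost $|x-x'|^pg(y-y')$.
\begin{enumerate}[(i)]
\item For $p=1$, let $\tau_t$ maximize $\pg\tau\tau$ over $0\le\tau\le\nu$ with $|\tau|=t$.
\item For $p=2$, let $\tau_t$ be the part of $\nu$ of mass $t$ on which $g*\nu$ is largest, the left point being taken first in case of a tie.
\end{enumerate}
In each case, $(\tau_t)$ is a peeling of $\nu$, and the kite transport it generates is a minimizer. In case (i) with $g(t)=|t|^q$, $q\in(1,2)$, it is the unique minimizer.
\end{theorem}

\begin{proof}
The family is a peeling by Lemma \ref{lem:peel} in case (i), and by the strict convexity of $g*\nu$ on $I$ in case (ii). By Lemma \ref{lem:lin}(ii), it suffices to minimize over couplings that are invariant under $(x,y)\mapsto(-x,y)$, and kite transports are of this kind. For such a coupling $\pi$, let $\sigma_r=\pi([-r,r]\times\cdot)$. Then $\sigma_r\le\nu$, and its mass is $t(r)=\mu([-r,r])$. For the kite transport, $\sigma_r=\tau_{t(r)}$.

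Let $p=1$. Since $(|x-x'|+|x+x'|)/2=\max\{|x|,|x'|\}$, for independent $(X,Y)$ and $(X',Y')$ with law $\pi$ we have
\[
\cE(\pi)=\E\big[\max\{|X|,|X'|\}\,g(Y-Y')\big]=\int_0^\infty\big(\pg\nu\nu-\pg{\sigma_r}{\sigma_r}\big)\,\d r.
\]
Let $p=2$. In \eqref{eq:E} we may take $\Phi(x)=x$. Then $M_\pi=0$ by invariance, and $v-g*\nu$ is constant. Hence, up to a constant that does not depend on $\pi$, $\cE(\pi)$ equals
\[
2\,\E\big[X^2(g*\nu)(Y)\big]=4\int_0^\infty r\big(\pg\nu\nu-\pg{\sigma_r}{\nu}\big)\,\d r.
\]
In both cases, the kite transport minimizes the integrand for every $r$. Uniqueness is Fact \ref{fact:unique}.
\end{proof}

\begin{example}
Let $g(t)=|t|^q$, let $\nu$ be atomless, and let $t\in(0,1)$. Then $\tau_t$ is the restriction of $\nu$ to the complement of an interval $[a,b]$ with $\nu([a,b])=1-t$ and
\[
\int_{\R\setminus[a,b]}\big(|a-y|^q-|b-y|^q\big)\,\d\nu(y)=0\quad(p=1),\qquad
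\int_{\R}\big(|a-y|^q-|b-y|^q\big)\,\d\nu(y)=0\quad(p=2).
\]
For $p=1$ this is the first-order condition \eqref{eq:foc}, which is also sufficient because $\pg\tau\tau$ is concave on measures of a fixed mass. When $q=2$, the midpoint of $[a,b]$ is the mean of the removed mass for $p=1$, and the mean of $\nu$ for $p=2$. If $\nu$ has a positive density on an interval, the intervals therefore shrink to the mean of $\nu$ as $t\to1$, while those of the diamond shrink to the median. See Figure \ref{fig:kite}.
\end{example}

\begin{figure}[t]
\centering
\begin{tikzpicture}[x=1.6cm,y=3.2cm]
\draw[gray] (-1,0) rectangle (1,1);
\draw[gray] (2,0) rectangle (4,1);
\foreach \s in {-1,1}{
\draw[blue,thick,domain=0:0.7071,variable=\y] plot ({\s*2*\y*\y},{\y});
\draw[blue,thick,domain=0.7071:1,variable=\y] plot ({\s*2*(1-\y*\y)},{\y});
\draw[blue,thick,domain=0:0.3333,variable=\y] plot ({3+\s*\y*\y},{\y});
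\draw[blue,thick] ({3+\s/9},0.3333) -- ({3+\s},0.6667) -- ({3+\s/9},1);
}
\node at (0,-0.1) {(a) diamond transport};
\node at (3,-0.1) {(b) kite transport};
\end{tikzpicture}
\caption{Supports for $\mu$ uniform on $[-1,1]$ and $\nu$ with density $2y$ on $[0,1]$. The kite transport shown is a minimizer for $c_{2,2}$.}
\label{fig:kite}
\end{figure}

\subsection{No symmetric marginal}

\begin{theorem}\label{thm:12}
Let $\mu\in\cP_1(\R)$ and $\nu\in\cP_2(\R)$. For the cost $|x-x'|(y-y')^2$, every minimizer is a peeling transport, and hence is diamond-shaped.
\end{theorem}

\begin{proof}
Write a minimizer $\pi$ as the law of $(Q_\mu(U),Y)$ with $U$ uniform on $[0,1]$. Let
\[
\sigma_t^-=\p(\tfrac12-t\le U<\tfrac12,\ Y\in\cdot),\qquad\sigma_t^+=\p(\tfrac12<U\le\tfrac12+t,\ Y\in\cdot),\qquad\nu^\pm=\sigma^\pm_{1/2}.
\]
If $F_\mu(s)=1/2\pm t$ with $t\ge0$, then $\rho_s=\nu^-\pm\sigma_t^\pm$, and
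\[
\pg{\rho_s}{\nu-\rho_s}=\pg{\nu^-}{\nu^+}-\pg{\sigma_t^\pm}{\sigma_t^\pm}-\int V^\pm\,\d\sigma_t^\pm,\qquad V^\pm=g*(\nu^\mp-\nu^\pm).
\]
Since $g(t)=t^2$ and $|\nu^-|=|\nu^+|$, the functions $V^\pm$ are affine. Apply Lemma \ref{lem:peel} to $(\nu^\pm,V^\pm)$, and let $\pi^*$ be the resulting peeling transport, with slices $\rho^*_s$. For every $s$, the integrand of \eqref{eq:slice} for $\pi^*$ is at most that for $\pi$, with equality only if $\rho_s^*=\rho_s$. As $\pi$ is a minimizer with finite cost, $\rho_s^*=\rho_s$ for almost every $s$. Thus $\pi=\pi^*$.
\end{proof}

\section{Nearly symmetric marginals}\label{sec:near}

For $\Lambda\ge1$, let $\cD_\Lambda$ be the set of laws whose support is a compact subinterval of $I$ on which they have a density with values in $[1/\Lambda,\Lambda]$. We measure the asymmetry of a law $\mu$ with mean $m_\mu$ by
\[
\as(\mu)=\int_0^1|Q_\mu(t)+Q_\mu(1-t)-2m_\mu|\,\d t.
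\]
This is the $1$-Wasserstein distance between $\mu$ and its reflection about $m_\mu$.

\begin{theorem}\label{thm:near}
Let $f,g$ be profiles and $\Lambda\ge1$. There exists $\delta>0$ such that, for all $\mu,\nu\in\cD_\Lambda$ with $\as(\mu)+\as(\nu)\le\delta$, every minimizer is diamond-shaped.
\end{theorem}

This does not follow from stability, because a coupling close to $\pi_{\rm dia}$ may have any number of monotone pieces. The difficulty is at the four vertices of the diamond, where $H_\pi$ changes sign. There we verify the nestedness condition of \citet{CMP17}. That a lower bound on a density can force nestedness was observed in another setting by \citet{NP20}.

\begin{proof}
Suppose not. Then there are $\mu_n,\nu_n\in\cD_\Lambda$ with $\as(\mu_n)+\as(\nu_n)\to0$, minimizers $\pi_n$, and internal points $z_n$ of $\supp\pi_n$. Translate the marginals so that their supports are $[-A_n,A_n]$ and $[-B_n,B_n]$. Their quantile functions are bi-Lipschitz with constant $\Lambda$. Along a subsequence, these converge uniformly to the quantile functions of symmetric laws $\mu,\nu\in\cD_\Lambda$, with supports $[-A,A]$ and $[-B,B]$. We may also assume that $\pi_n\to\pi$ weakly, that $\supp\pi_n$ converges to a compact set $K$ in the Hausdorff metric, and that $z_n\to z\in K$. Then $\supp\pi\subseteq K\subseteq[-A,A]\times[-B,B]$, and $\pi$ is a minimizer by Fact \ref{fact:stab}. Write $H_n=H_{\pi_n}$ and $H=H_\pi$.

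\emph{Step 1: $H_n\to H$ in $C^1$ on compact sets.} Locally uniform convergence follows from the continuity of $f'$ and $g'$. Consider the functions
\[
(x,y)\mapsto\int f''(x-x')g'(y-y')\,\d\pi_n(x',y')
\]
on a compact set. Replacing $f''$ by a continuous function $w$ changes them by at most a constant times $\Lambda\|f''-w\|_{L^1(J)}$, for a fixed compact interval $J$, uniformly in $n$ and $(x,y)$. The same is true for $\pi$. Hence these functions are continuous and converge uniformly to the one for $\pi$. By Fubini's theorem they equal $\partial_xH_n$. The argument for $\partial_yH_n$ is the same.

\emph{Step 2: reduction to a vertex.} By Lemma \ref{lem:H}, $H$ is odd in each variable, and it is positive at the points of $I^2$ with positive coordinates. Passing to the limit in \eqref{eq:mono}, any two points of $K$ satisfy
\[
\int_{|x|}^{|x'|}\!\!\int_{|y|}^{|y'|}H=\int_x^{x'}\!\!\int_y^{y'}H\le0.
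\]
So $\{(|x|,|y|):(x,y)\in K\}$ is antimonotone. It contains the support of the law of $(|X|,|Y|)$ under $\pi$, which is therefore the graph of a continuous strictly decreasing bijection $T:[0,A]\to[0,B]$. This graph is a maximal antimonotone subset of $[0,A]\times[0,B]$. Hence $|y|=T(|x|)$ on $K$.

Suppose that both coordinates of $z$ are nonzero. After reflections, both are positive. For large $n$, the function $H_n$ is then positive on the rectangle spanned by $z_n$ and any point of $\supp\pi_n$ to its north-east. Such a point exists, which contradicts \eqref{eq:mono}. So $z$ is one of $(0,\pm B)$ and $(\pm A,0)$. Reflecting and exchanging the coordinates if necessary, we assume $z=(0,B)$.

\emph{Step 3: the problem near the vertex.} We have $\partial_yH(0,B)=0$, because $H(0,\cdot)=0$, and
\[
2\kappa:=\partial_xH(0,B)=\int f''(-x')g'(B-y')\,\d\pi(x',y')>0.
\]
By Step 1, there is $\eta\in(0,B)$ such that, for large $n$,
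\begin{equation}\label{eq:bounds}
\partial_xH_n\ge\kappa\quad\mbox{and}\quad|\partial_yH_n|\le\frac{\kappa}{4\Lambda^2}\qquad\mbox{on }[-2\eta,2\eta]\times[B-\eta,B+\eta].
\end{equation}
Choose $\beta\in(B-\eta,B)$ such that all points of $K$ with $y\ge\beta$ have $|x|<\eta$. For large $n$, the same holds for $\supp\pi_n$, the point $z_n$ lies above height $\beta$, and $B_n<B+\eta$. For $t\in[B-\eta,B+\eta]$, let $G_t(x)=\int_0^xH_n(s,t)\,\d s$. On $[-2\eta,2\eta]$ we have $G_t''\ge\kappa$, and $G_t$ converges as $n\to\infty$ to an even function, uniformly in $t$. Hence, for large $n$ and all such $t$,
\begin{equation}\label{eq:ends}
\min\{G_t(-2\eta),G_t(2\eta)\}>\max\{G_t(-\eta),G_t(\eta)\}.
\end{equation}
Fix $n$ so large that all of this holds. Let $\pi'$ be the restriction of $\pi_n$ to $\{y>\beta\}$, and let $\lambda$ be its first marginal. Then $\lambda$ is carried by $[-\eta,\eta]$ and has density at most $\Lambda$. By \eqref{eq:ends} and continuity, for each $t\in(\beta,B_n)$ the function $G_t$ on $[-2\eta,2\eta]$ has a sublevel set $J_t=[a_t,b_t]\subset(-2\eta,2\eta)$ with $\lambda(J_t)=\nu_n((t,\infty))$. As $a_t<b_t$ and $G_t(a_t)=G_t(b_t)$,
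\begin{equation}\label{eq:avg}
\int_0^1H_n\big((1-\theta)a_t+\theta b_t,\,t\big)\,\d\theta=0.
\end{equation}

\emph{Step 4: $J_{t'}\subseteq J_t$ for $t<t'$.} We have $\lambda(J_t\setminus J_{t'})\ge\nu_n((t,t'])\ge(t'-t)/\Lambda$. If $b_{t'}>b_t$, then $J_t\setminus J_{t'}\subseteq[a_t,a_{t'})$, and so $a_{t'}-a_t\ge(t'-t)/\Lambda^2$. Subtracting \eqref{eq:avg} at $t$ from \eqref{eq:avg} at $t'$ and using \eqref{eq:bounds}, we get
\[
0\ge\frac\kappa2(a_{t'}-a_t)-\frac{\kappa}{4\Lambda^2}(t'-t)>0,
\]
which is absurd. The case $a_{t'}<a_t$ is excluded in the same way.

\emph{Step 5: conclusion.} By Step 4, there is a measure $\pi''$ with the same marginals as $\pi'$ such that $\pi''(\cdot\times(t,\infty))=\lambda|_{J_t}$ for all $t\in(\beta,B_n)$. By \eqref{eq:intH}, $c_{\pi_n}(x,y)$ differs from $\int_\beta^yG_t(x)\,\d t$ by a function of $x$ plus a function of $y$. So every measure $\gamma$ with these marginals satisfies
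\[
\int c_{\pi_n}\,\d\gamma=\mbox{const}+\int_\beta^{B_n}\!\!\int G_t\,\d\gamma_t\,\d t,\qquad\gamma_t=\gamma(\cdot\times(t,\infty)).
\]
Among the measures $\gamma_t\le\lambda$ of mass $\nu_n((t,\infty))$, the inner integral is uniquely minimized by $\lambda|_{J_t}$. By Lemma \ref{lem:lin}(i), replacing $\pi'$ by $\pi''$ cannot lower $\int c_{\pi_n}\d\pi_n$. Hence $\pi'_t=\lambda|_{J_t}$ for almost every $t$. For these $t$,
\begin{equation}\label{eq:null}
\pi_n\big((\R\setminus J_t)\times(t,\infty)\big)=0\qquad\mbox{and}\qquad\pi_n\big(J_t\times(\beta,t]\big)=0.
\end{equation}
Since $z_n=(x_0,y_0)$ is internal, there are $(x_1,y_1),(x_2,y_2)\in\supp\pi_n$ with $x_1<x_0<x_2$ and $y_1,y_2>y_0$. Take $t\in(y_0,\min\{y_1,y_2\})$ satisfying \eqref{eq:null}. The first identity gives $x_1,x_2\in J_t$. Then $J_t\times(\beta,t]$ is a neighborhood of $z_n$, and the second identity contradicts $z_n\in\supp\pi_n$.
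\end{proof}

\section{Failure of the diamond shape}\label{sec:fail}

\subsection{Every copula is a limit of optimal copulas}

Call a profile $g$ \emph{rich} if it is real analytic on $(0,\infty)$ and satisfies no nontrivial homogeneous linear differential equation with constant coefficients there. Solutions of such equations extend to entire functions of exponential type. So $|t|^q$ with $q\in(1,2)$ and all the profiles in \eqref{eq:three} are rich.

\begin{theorem}\label{thm:dense}
Let $f$ be a profile and $g$ a rich profile.
\begin{enumerate}[(i)]
\item For every copula $C$ and $\eps>0$, there are $\mu,\nu$ with smooth positive densities on a compact interval such that the copula of every minimizer is uniformly within $\eps$ of $C$.
\item For every $N\in\N$, there are finitely supported $\mu,\nu$, with $\nu$ symmetric, such that no minimizer is carried by $N$ monotone sets.
\end{enumerate}
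\end{theorem}

In particular, the four-piece conjecture fails for the Gaussian cost $e^{-((x-x')^2+(y-y')^2)/2}$ with marginals on $[-1/2,1/2]$. These marginals satisfy every hypothesis of Theorem 12 of \citet{WZ25} except the symmetry of $\mu$.

The construction starts from a diamond transport in which $\mu$ has a large atom at $0$. Small imbalances in the other atoms let us prescribe $\partial_xc_\pi(0,y)$ at many heights $y$. When the large atom is split, these values decide the order in which its parts are matched. We need two lemmas.

\begin{lemma}\label{lem:interp}
Let $g$ be rich, $b>0$, $n\in\N$, and $V_s(y)=g(y-s)+g(y+s)$. There are $b/2>s_1>\dots>s_n>0$ with the following property. For all $d_1,\dots,d_n\in\R$, every neighborhood of $b$ contains distinct points $t_1,\dots,t_n$ such that the matrix $(V_{s_i}(t_j)-d_i)_{i,j}$ is invertible.
\end{lemma}

\begin{proof}
Consider the span of the functions $V_s$, $0<s<b/2$, on $(b/2,\infty)$. If it were finite-dimensional, it would be closed under pointwise limits. It would then contain $\lim_{s\downarrow0}\partial_s^{2k}V_s=2g^{(2k)}$ for every $k$. So $g$ would satisfy a differential equation of the excluded kind on $(b/2,\infty)$, and on $(0,\infty)$ by analyticity. Hence we can choose the $s_i$ so that $1,V_{s_1},\dots,V_{s_n}$ are linearly independent on $(b/2,\infty)$. By analyticity, the functions $V_{s_i}-d_i$ are linearly independent on every neighborhood of $b$, and the claim follows.
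\end{proof}

Let $A_0,\dots,A_n$ be disjoint finite subsets of $\R$, and likewise $B_0,\dots,B_n$. We say that $w:\R^2\to\R$ \emph{isolates the blocks} $A_i\times B_i$ if
\begin{equation}\label{eq:block}
\sum_{l=1}^mw(x_l,y_l)<\sum_{l=1}^mw(x_l,y_{l+1}),\qquad y_{m+1}:=y_1,
\end{equation}
whenever $m\ge2$ and the points $(x_l,y_l)$ lie in $m$ distinct blocks. These are finitely many strict inequalities, and they depend only on $\Delta w$. For continuous $w$, they persist under small uniform changes of $\Delta w$, and also when each point is replaced by several nearby points.

\begin{lemma}\label{lem:block}
Suppose that $w$ isolates the blocks, $\mu$ and $\nu$ are carried by $\bigcup_iA_i$ and $\bigcup_iB_i$, and $\mu(A_i)=\nu(B_i)$ for all $i$. Then every $\pi\in\Pi(\mu,\nu)$ with $w$-cyclically monotone support is carried by the blocks.
\end{lemma}

\begin{proof}
The $i$-th row and the $i$-th column of the matrix $(\pi(A_i\times B_j))_{i,j}$ have the same sum. So a positive off-diagonal entry lies on a cycle of positive entries through distinct indices $i_1,\dots,i_m$. This gives support points $(x_l,y_{l+1})\in A_{i_l}\times B_{i_{l+1}}$, and \eqref{eq:block} contradicts cyclical monotonicity.
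\end{proof}

\begin{proposition}\label{prop:pattern}
Let $f$ be a profile, $g$ a rich profile, $\eps\in(0,1)$, and $\sigma$ a permutation of $\{1,\dots,n\}$ with $n$ even. There are finitely supported $\mu,\nu$ and points $x_1<\dots<x_n$, $y_1<\dots<y_n$ such that every minimizer has mass $(1-\eps)/n$ at each point $(x_{\sigma(j)},y_j)$. The same holds with $\nu$ symmetric and mass $(1-\eps)/(2n)$ at each of these points.
\end{proposition}

\begin{proof}
Fix $b\in(0,L)$ and $0<r_1<\dots<r_n<L$, and take $s_1,\dots,s_n$ from Lemma \ref{lem:interp}. For $i\ge1$, let $A_i=\{\pm r_i\}$ and $B_i=\{\pm s_i\}$. Below, $e$ and $e'$ range over $\{\pm1\}$.

\emph{Step 1: a symmetric coupling.} Let $A_0=\{0\}$, $B_0=\{\pm b\}$, and
\[
\pi^{\rm sym}=\frac{1-\eps}{2}\sum_{e'}\delta_{(0,e'b)}+\frac{\eps}{4n}\sum_{i,e,e'}\delta_{(er_i,e's_i)}.
\]
The function $c_{\pi^{\rm sym}}$ depends only on $(|x|,|y|)$. It is strictly supermodular in these variables, because $H_{\pi^{\rm sym}}$ vanishes on the axes and is strictly supermodular. Along the blocks, $|x|$ strictly increases and $|y|$ strictly decreases. By the strict rearrangement inequality, $c_{\pi^{\rm sym}}$ isolates the blocks.

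\emph{Step 2: tilting.} Take distinct $t_1,\dots,t_n$ close to $b$ with $(V_{s_i}(t_j))$ invertible. For the first assertion, let $y_j=-t_j$ for half of the indices and $y_j=t_j$ for the others, and let $\omega_j=\delta_{y_j}$. For the second, let $y_j=t_j$ and $\omega_j=(\delta_{t_j}+\delta_{-t_j})/2$. In both cases, relabel so that $y_1<\dots<y_n$, and replace $B_0$ by the support of $\sum_j\omega_j$. For $a\in\R^n$ small, define
\[
\pi^*=\frac{1-\eps}{n}\sum_j\delta_0\otimes\omega_j+\sum_{i,e,e'}\Big(\frac{\eps}{4n}+ea_i\Big)\delta_{(er_i,e's_i)},
\]
and denote its marginals by $\mu^*$ and $\nu$. In the second case $\nu$ is symmetric. Since $f'$ is odd,
\[
W(y):=\int f'(-x')g(y-y')\,\d\pi^*(x',y')=-2\sum_ia_if'(r_i)V_{s_i}(y).
\]
As $f'(r_i)>0$, we can choose $a$, proportional to a parameter $\theta>0$, so that
\[
W(\pm t_j)=-\theta\sigma(j),\qquad j=1,\dots,n.
\]
We first fix the $t_j$ close enough to $b$, and then $\theta$ small enough, so that $\pi^*\ge0$ and $c_{\pi^*}$ isolates the blocks.

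We claim that $\pi^*$ is a minimizer. For $i\ge1$, the mixed difference of $c_{\pi^*}$ over $A_i\times B_i$ is
\[
\int\big(f(r_i-x')-f(r_i+x')\big)\big(g(s_i-y')-g(s_i+y')\big)\,\d\pi^*(x',y').
\]
It vanishes, because the first factor is zero at $x'=0$, the second is odd in $y'$, and $\pi^*$ is invariant under $y'\mapsto-y'$ on $\{x'\ne0\}$. Since $A_0$ is a single point, all couplings of $\mu^*$ and $\nu$ carried by the blocks have the same $c_{\pi^*}$-cost. By Lemma \ref{lem:block}, the $c_{\pi^*}$-optimal couplings are among them. The claim follows from Lemma \ref{lem:lin}(i).

\emph{Step 3: splitting the atom.} For $h>0$, replace $A_0$ by $\{h,2h,\dots,nh\}$, and obtain $\mu^h$ from $\mu^*$ by spreading the atom at $0$ evenly over this set. Let $\pi^h$ be any minimizer for $(\mu^h,\nu)$. By Fact \ref{fact:stab} and Lemma \ref{lem:H}, $H_{\pi^h}$ does not depend on this choice, and $H_{\pi^h}\to H_{\pi^*}$ locally uniformly as $h\downarrow0$. So, for small $h$, $c_{\pi^h}$ isolates the blocks, and $\pi^h$ is carried by them.

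Let $(kh,y)$ and $(k'h,y')$ be points of $A_0\times B_0$, with $|y|=t_j$ and $|y'|=t_{j'}$. Since $W'=H_{\pi^*}(0,\cdot)$, formula \eqref{eq:intH} gives
\[
\frac1h\,\Delta c_{\pi^h}\big((kh,y),(k'h,y')\big)\to(k'-k)\big(W(y')-W(y)\big)=-\theta(k'-k)\big(\sigma(j')-\sigma(j)\big).
\]
There are finitely many such pairs. So, for small $h$, \eqref{eq:mono} forces $(k'-k)(\sigma(j')-\sigma(j))\ge0$ whenever both points are in $\supp\pi^h$. Under $\pi^h$ conditioned on $A_0\times B_0$, the indices $k$ and $\sigma(j)$ are thus comonotone, and both are uniform on $\{1,\dots,n\}$. Hence they are equal. Take $\mu=\mu^h$ and $x_k=kh$.
\end{proof}

An \emph{$m$-staircase} is a set of $m^2$ points made of $m$ strictly increasing runs of length $m$, each run lying strictly to the south-east of the previous one. A comonotone subset lies in one run, and an antimonotone subset has at most one point in each run. So an $m$-staircase cannot be covered by fewer than $m$ monotone sets.

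\begin{proof}[Proof of Theorem \ref{thm:dense}]
For (ii), apply the second assertion of Proposition \ref{prop:pattern} to a permutation $\sigma$ for which the points $(\sigma(j),j)$ form an $m$-staircase, with $m>N$ even.

For (i), we may assume $L<\infty$ and $\eps<1$. Taking the ranks of a large iid sample from $C$, we find an even $n>1/\eps$ and a permutation $\sigma$ such that
\[
\big|n^{-1}\#\{l\le j:\sigma(l)\le k\}-C(k/n,j/n)\big|\le\eps\qquad\mbox{for all }j,k.
\]
Take $\mu,\nu$ from the first assertion of Proposition \ref{prop:pattern}, and let $C'$ be any copula of any minimizer $\pi$. Then $C'(F_\mu(x_k),F_\nu(y_j))=F_\pi(x_k,y_j)$ is within $2\eps$ of $C(k/n,j/n)$. Also, $F_\mu(x_k)$ and $F_\nu(y_j)$ are within $\eps$ of $k/n$ and $j/n$. Copulas are $1$-Lipschitz in each variable, so $\|C'-C\|_\infty\le4\eps+4/n\le8\eps$.

Now let $\mu_m\to\mu$ and $\nu_m\to\nu$ weakly, with smooth positive densities on $I$. Let $C_m$ be the copula of any minimizer for $(\mu_m,\nu_m)$. The set of copulas is compact in the uniform norm, and by Fact \ref{fact:stab} every limit point of $(C_m)$ is a copula of a minimizer for $(\mu,\nu)$. Hence, for large $m$, all such $C_m$ satisfy $\|C_m-C\|_\infty\le9\eps$. As $\eps$ is arbitrary, (i) follows.
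\end{proof}

\begin{remark}
Take $C(u,v)=uv$ and $\eps<1/36$ in Theorem \ref{thm:dense}(i). The copula of a minimizer then charges every cell of the $3\times3$ grid, so the minimizer is not diamond-shaped. The marginals lie in some $\cD_\Lambda$, and by the proof they can be taken arbitrarily close to the symmetric marginals of $\pi^{\rm sym}$. So in Theorem \ref{thm:near}, the bound on the asymmetry cannot be removed, and $\delta$ cannot be chosen independently of $\Lambda$.
\end{remark}

\subsection{Classification for power costs}

Theorem \ref{thm:dense} does not apply to $c_{1,q}$, since $|t|$ is not a profile, or to $c_{2,2}$, since $t^2$ is not rich. These two cases are treated in Appendix \ref{app:edge}.

\begin{proposition}\label{prop:edge}
Let $N\in\N$. In each of the following cases, there are finitely supported $\mu,\nu$ such that no minimizer is carried by $N$ monotone sets:
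\begin{enumerate}[(i)]
\item the cost is $c_{2,2}$;
\item the cost is $c_{1,q}$ with $q\in(1,2)$, and $\nu$ is required to be symmetric.
\end{enumerate}
\end{proposition}

\begin{theorem}\label{thm:class}
Let $p,q\in[1,2]$, and consider the cost $c_{p,q}$ with $\mu\in\cP_p(\R)$ and $\nu\in\cP_q(\R)$.
\begin{enumerate}[(i)]
\item A diamond-shaped minimizer exists for all symmetric $\mu$ and all $\nu$ if and only if $p\in\{1,2\}$.
\item A diamond-shaped minimizer exists for all $\mu,\nu$ if and only if $(p,q)\in\{(1,1),(1,2),(2,1)\}$.
\end{enumerate}
In every excluded case and for every $N$, there are finitely supported marginals of the stated kind for which no minimizer is carried by $N$ monotone sets.
\end{theorem}

\begin{proof}
For $(1,1)$, the minimizer is $\pi_{\rm dia}$ by \citet[Theorem 11]{WZ25}. Theorem \ref{thm:12} covers $(1,2)$ and, after exchanging the coordinates, $(2,1)$. The remaining positive cases of (i) follow from Theorem \ref{thm:kite} and Lemma \ref{lem:shape}.

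Let $p\in(1,2)$. After exchanging the coordinates, Theorem \ref{thm:dense}(ii) gives counterexamples with $\mu$ symmetric for $q\in(1,2]$, and Proposition \ref{prop:edge}(ii) gives them for $q=1$. This completes (i). It also settles (ii) whenever $p$ or $q$ lies in $(1,2)$. The last case is $(2,2)$, which is Proposition \ref{prop:edge}(i).
\end{proof}

\section{Conclusion}\label{sec:concl}

The four-piece shape of the diamond transport persists under small asymmetry of marginals with two-sided density bounds, and under arbitrary asymmetry in the positive cases of Table \ref{tab}. For rich profiles and general marginals, a minimizer can imitate any dependence structure. Several questions remain.

\begin{enumerate}[(i)]
\item The constant $\delta$ in Theorem \ref{thm:near} comes from compactness. We do not know its order in $\Lambda$, or a closed form for the four pieces.
\item The marginals in Theorem \ref{thm:dense} have many modes. We do not know whether unimodality, together with two-sided density bounds, forces the diamond shape.
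\item Theorem \ref{thm:12} determines a minimizer from the split $\nu=\nu^-+\nu^+$. We have an explicit optimal split when $\mu$ is symmetric, but not for general marginals.
\end{enumerate}

\appendix

\begin{center}
\LARGE\bf Appendices
\end{center}

\section{Omitted proof from Section \ref{sec:kite}}\label{app:peel}

\begin{proof}[Proof of Lemma \ref{lem:peel}]
The cases $t\in\{0,|\lambda|\}$ are trivial, so let $0<t<|\lambda|$. The densities $\d\tau/\d\lambda$ of the feasible measures form a weak-$*$ compact subset of $L^\infty(\lambda)$. The objective is continuous on this set, because $g(y-y')$ can be approximated in $L^1(\lambda\otimes\lambda)$ by finite sums of products. So a maximizer $\tau$ exists.

Differentiating along segments shows that $\tau$ also maximizes the integral of $W=2g*\tau+V$ over the feasible measures. Hence there is $\ell\in\R$ such that
\begin{equation}\label{eq:foc}
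W\ge\ell\ \mbox{ on }\supp\tau,\qquad W\le\ell\ \mbox{ on }\supp(\lambda-\tau).
\end{equation}
Since $W$ is strictly convex on $I$, the set $J=\{y\in I:W(y)\le\ell\}$ is a closed interval, and $W<\ell$ in its interior. So $J$ carries $\lambda-\tau$, and its interior is $\tau$-null.

Let $\tilde\tau$ be a maximizer of mass $\tilde t\in[t,|\lambda|)$, with corresponding $\tilde W$ and $\tilde\ell$. It remains to prove $\tau\le\tilde\tau$; the case $\tilde t=t$ then gives uniqueness. Let $\alpha=(\tau-\tilde\tau)_+$ and $\beta=(\tilde\tau-\tau)_+$, and suppose that $\alpha\ne0$. Then $\beta\ne0$ as well.

By the previous paragraph on $J$, the measures $\lambda-\tau$ and $\lambda-\tilde\tau$ are the images, under the quantile function of $\lambda$, of Lebesgue measure on two subintervals $K$ and $\tilde K$ of $(0,|\lambda|)$. Then $\alpha$ is dominated by the image of Lebesgue measure on $\tilde K\setminus K$, and $\beta$ by that on $K\setminus\tilde K$. Neither interval contains the other, so one of these two sets lies to the left of the other. After a reflection, we may assume
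\[
y_*:=\max\supp\alpha\ \le\ y^*:=\min\supp\beta.
\]
Let $D=(\tilde W-\tilde\ell)-(W-\ell)$. Since $\alpha\le\tau$ and $\alpha\le\lambda-\tilde\tau$, \eqref{eq:foc} gives $D\le0$ on $\supp\alpha$. Likewise, $D\ge0$ on $\supp\beta$. On the other hand, $D$ is $C^1$ by the bound in the proof of Lemma \ref{lem:H}, and for $y\in[y_*,y^*]$,
\[
D'(y)=2\int g'(y-y')\,\d\beta(y')-2\int g'(y-y')\,\d\alpha(y')<0.
\]
Indeed, $g'(s)$ has the sign of $s$ on $I-I$, and the mutually singular measures $\alpha,\beta$ cannot both be concentrated at $y$. So $D$ is strictly decreasing on an open interval containing $[y_*,y^*]$. This interval contains points $y_1\in\supp\alpha$ and $y_2\in\supp\beta$ with $y_1<y_2$, since otherwise $y_*=y^*$ would be an atom of both measures. Then $0\ge D(y_1)>D(y_2)\ge0$, a contradiction.
\end{proof}

\section{Omitted proof from Section \ref{sec:fail}}\label{app:edge}

\begin{proof}[Proof of Proposition \ref{prop:edge}]
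Fix $m>N$. In each case we place an $m$-staircase in the support of every minimizer.

(i) The coupling
\[
\pi^*=\tfrac35\delta_{(-1,-1)}+\tfrac15\delta_{(4,-1)}+\tfrac15\delta_{(-1,4)}
\]
has centered marginals $\mu^*,\nu^*$, and $\int xy\,\d\pi^*=-1$. By \eqref{eq:cpi}, $\Delta c_{\pi^*}=\Delta w$, where $w(x,y)=(xy-2)^2$. We have $\Delta w((-1,-1),(4,4))=125>0$, and $\pi^*$ is antimonotone. So $\pi^*$ is $w$-optimal, and it is a minimizer by Lemma \ref{lem:lin}(i).

Let $S\subset[1/4,1/2]$ have $m$ points. Put $A_0=B_0=\{-1,4\}$, and $A_i=R^{-i}S$, $B_i=R^iS$ for $1\le i\le m$, where $R>32$ and $(R/16-2)^2>196(m+1)$. On the blocks, $w\le196$. The right-hand side of \eqref{eq:block} always contains a term with $x\in A_i$, $y\in B_j$ and $i<j$, and then $|xy|\ge R/16$. As $w\ge0$, it follows that $w$ isolates the blocks.

Let $\mu^\eps$ and $\nu^\eps$ be the mixtures of $\mu^*$ and $\nu^*$, with weight $1-\eps$, and the uniform laws on $\bigcup_{i\ge1}A_i$ and $\bigcup_{i\ge1}B_i$, with weight $\eps$. By Fact \ref{fact:stab} and Lemma \ref{lem:lin}(ii), their minimizers $\pi^\eps$ satisfy $\Delta c_{\pi^\eps}\to\Delta w$ as $\eps\downarrow0$. For small $\eps$, Lemma \ref{lem:block} shows that $\pi^\eps$ is carried by the blocks. For $i\ge1$, we have $\partial_x\partial_yw=4xy-4<0$ on the convex hull of $A_i\times B_i$. By \eqref{eq:mono}, $\pi^\eps$ is comonotone on this block for small $\eps$. Its support therefore contains the $m$-staircase $\{(R^{-i}s,R^is):s\in S,\ 1\le i\le m\}$.

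(ii) We adapt the proof of Proposition \ref{prop:pattern}. The problem is homogeneous, so we do not normalize the total mass. Let $n=m^2$, and let $\sigma$ be such that the points $(\sigma(j),j)$ form an $m$-staircase. Take $s_1,\dots,s_n$ from Lemma \ref{lem:interp} with $g(t)=|t|^q$ and $b=1$. Each $V_s$ is even and strictly increasing on $[0,\infty)$, so $\theta:=(V_1(1)-V_1(s_1))/2>0$. Choose $t_1<\dots<t_n$ such that $(V_{s_i}(t_j)-V_{s_i}(s_1))$ is invertible, and so close to $1$ that, with $Z=\sum_lV_{t_l}$ and for all $j,j'$,
\begin{equation}\label{eq:close}
Z(t_j)-Z(s_1)>n\theta,\qquad\sum_{l,e'}\big|g(t_j-e't_l)-g(t_{j'}-e't_l)\big|\le\frac\theta2.
\end{equation}
Choose $a\in\R^n$ such that $W=-2\sum_ia_iV_{s_i}$ satisfies $W(t_j)-W(s_1)=-\theta\sigma(j)$ for all $j$. For small $\eta>0$, let
\[
\pi^*=\eta\sum_{j,e'}\delta_{(0,e't_j)}+\sum_{i,e,e'}(1+e\eta a_i)\,\delta_{(ei,\,e's_i)},
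\]
whose second marginal $\nu$ is symmetric. The blocks are given by $A_0=\{0\}$, $B_0=\{\pm t_1,\dots,\pm t_n\}$, $A_i=\{\pm i\}$ and $B_i=\{\pm s_i\}$.

We check that $c_{\pi^*}$ isolates the blocks for small $\eta$. For $|x|\le1$,
\[
c_{\pi^*}(x,y)-c_{\pi^*}(0,y)=\eta\big(|x|Z(y)+xW(y)\big).
\]
For the cycle through the blocks $0$ and $1$, inequality \eqref{eq:block} thus reads $(Z\pm W)(s_1)<(Z\pm W)(t_j)$, which holds by \eqref{eq:close}. Any other cycle has a largest index $M\ge2$, and it suffices to prove \eqref{eq:block} for it at $\eta=0$. There,
\[
c_{\pi^*}(x,y)=2\sum_i\max\{|x|,i\}\,V_{s_i}(y),
\]
which is supermodular in $(|x|,|y|)$. In absolute values, the right-hand side of \eqref{eq:block} contains pairs $(M,s)$ and $(r,s_M)$ with $s>s_M$ and $r\le M-1$. Replacing them by $(M,s_M)$ and $(r,s)$ strictly lowers the sum, because of the term $i=1$. By the rearrangement inequality, the new sum is still at least the left-hand side. This proves \eqref{eq:block}.

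Fix such an $\eta$. As in Step 2 of the proof of Proposition \ref{prop:pattern}, the mixed difference of $c_{\pi^*}$ vanishes on each block, so $\pi^*$ is a minimizer. Spread the atom of its first marginal at $0$ evenly over $\{h,\dots,nh\}$, and let $\pi^h$ be a minimizer for the new marginals. By Facts \ref{fact:stab} and \ref{fact:unique}, $\pi^h$ is unique, it is invariant under $y\mapsto-y$, and $\pi^h\to\pi^*$ as $h\downarrow0$. By Lemma \ref{lem:block}, it is carried by the blocks for small $h$. For $k<k'$, we have
\[
\frac{\Delta c_{\pi^h}((kh,t_j),(k'h,t_{j'}))}{(k'-k)h}=\int\frac{|k'h-x|-|kh-x|}{(k'-k)h}\,\big(g(t_{j'}-y)-g(t_j-y)\big)\,\d\pi^h(x,y).
\]
On the blocks $i\ge1$, the fraction in the integrand equals $-\operatorname{sgn}x$. Their contribution therefore tends to $\eta(W(t_{j'})-W(t_j))=\eta\theta(\sigma(j)-\sigma(j'))$. On block $0$, the fraction lies in $[-1,1]$, so by \eqref{eq:close} this block contributes at most $\eta\theta/2$ in absolute value. For small $h$, \eqref{eq:mono} thus forces $\sigma(j)\le\sigma(j')$ whenever both points are in $\supp\pi^h$. On the upper half of block $0$, the indices $k$ and $\sigma(j)$ are then comonotone, and both are uniform by the invariance of $\pi^h$. Hence they are equal, and $\supp\pi^h$ contains the $m$-staircase $\{(\sigma(j)h,t_j):1\le j\le n\}$.
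\end{proof}

\end{document}
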